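\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{chngcntr}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\htau}{\hat{\tau}_{\mathrm{adj}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The exact price of trimming covariates for regression adjustment in completely randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

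\begin{abstract}
Randomization-based theory for least squares adjustment asks for small leverage scores, and Lei and Ding (2021) suggest trimming the covariates to obtain them. We find how much precision such preprocessing must give up in the worst case. Suppose that $p$ covariates on $n$ units are replaced, without using outcomes, by any number of new covariates with maximum leverage at most $Kp/n$. Let $p\to\infty$ with $p=o(n)$, and with $p/n^{1/2}\to\infty$ if $K\le1$. Then the minimax increase in the asymptotic variance formula tends to $\min_{t\ge0}\{t^2/K+\E R(R-2t)_+\}$, where $R$ is the square integrable limit of a bound on the ordered outcome magnitudes. For bounded outcomes this is $1/(4K)$ when $K\ge1/2$. One randomized rule attains the limit for every $R$. By contrast, there are designs with $O(\log n)$ binary covariates on which every covariate-by-covariate transformation that meets a vanishing leverage bound loses almost the whole gain from adjustment. Under conditions on outcome tails and residual nondegeneracy, the new rule makes Lin's uncorrected estimator asymptotically normal for $p=o\{n^{2/3}/(\log n)^{1/3}\}$, whatever the original leverage scores.
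\end{abstract}

\section{Introduction}

\subsection{Regression adjustment under Neyman's model}

Consider $n$ units with fixed vectors of potential outcomes $Y(1),Y(0)\in\R^n$. A uniformly chosen set of $n_1$ units is treated, and the other $n_0$ units are controls. The estimand is $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. Write $\one$ for the vector of ones, $J=I-\one\one\tran/n$ for the centering matrix, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order.

The covariate matrix $X\in\R^{n\times p}$ has centered, linearly independent columns. Its hat matrix is $H=X(X\tran X)^{-1}X\tran$, and its maximum leverage score is $\kappa(X)=\max_iH_{ii}\ge p/n$. The estimator $\htau$ of \citet{lin} is the difference between the intercepts of the least squares fits in the two arms. With population residuals $e(t)=(I-H)JY(t)$, the asymptotic variance formula for $n^{1/2}(\htau-\tau)$ is
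\begin{equation}\label{eq:sigma}
\sigma^2(X)=\frac{\|e(1)\|^2}{n_1}+\frac{\|e(0)\|^2}{n_0}-\frac{\|e(1)-e(0)\|^2}{n}=\frac{\|y\|^2-y\tran Hy}{n},
\end{equation}
where
\[
y=J\{(n_0/n_1)^{1/2}Y(1)+(n_1/n_0)^{1/2}Y(0)\}.
\]
We call $y$ the combined outcome. Every centered vector is the combined outcome of some population, even one with $Y(1)=Y(0)$. Adjustment removes the fraction $R^2(X)=y\tran Hy/\|y\|^2$ of the unadjusted variance.

\subsection{Leverage scores and covariate trimming}

\citet{leiding} justify \eqref{eq:sigma} for diverging $p$. Besides regularity conditions, they need $\kappa(X)\log p\to0$ for consistency, $\kappa(X)p\to0$ as a sufficient condition for the normality of $\htau$, and $\kappa(X)^2p\log p\to0$ for the normality of a debiased estimator. One outlying unit can violate all three conditions.

Their Section 4.5 offers a remedy. Since no outcome model is assumed, the analyst may replace $X$ by any matrix computed without the assignment or the outcomes. They trim each covariate at its 2.5\% and 97.5\% quantiles, and report much lower leverage and better coverage with $t(2)$ covariates.

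This freedom could extend their theory to every covariate matrix. But changing $X$ also changes the variance \eqref{eq:sigma}. Their simulations cannot show this cost, because the simulated outcomes have zero coefficients on the covariates. That choice is without loss of generality before trimming, but not after it. We therefore ask how much variance the best possible preprocessing must add to meet a given leverage bound.

\subsection{Our contributions}

First, we prove a finite-sample lower bound for all preprocessing rules, including nonlinear and randomized rules with any number of output columns (Theorem \ref{thm:lower}). We then construct a rule that matches it (Theorem \ref{thm:upper}). The two results give the limiting minimax price, with its constant, for every square integrable distribution of outcome magnitudes (Corollary \ref{cor:limit}). The limit is taken with $p\to\infty$, $p=o(n)$ and leverage bound $Kp/n$; for $K\le1$ we also need $p/n^{1/2}\to\infty$. The rule does not depend on the outcome distribution.

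Second, we show that familiar rules can be far from optimal. In the $t(2)$ design of \citet{leiding}, with $p$ a power of $n$, there is a binary outcome for which quantile trimming sends $R^2$ from a positive constant to zero (Proposition \ref{prop:t2}). On another design, with $O(\log n)$ binary covariates, every additive rule meeting a given vanishing leverage bound sends $R^2$ from nearly one to nearly zero (Theorem \ref{thm:additive}). With one covariate, deterministic rules pay asymptotically at least twice the optimal price (Proposition \ref{prop:det}).

Third, our rule can make the leverage scores almost equal. Under conditions on outcome tails and residual nondegeneracy, $\htau$ is then asymptotically normal for $p=o\{n^{2/3}/(\log n)^{1/3}\}$, with no asymptotic loss of precision (Theorem \ref{thm:clt}). This needs neither a bias correction nor a condition on $\kappa(X)$.

\section{Preprocessing Rules}

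\subsection{The price of a leverage bound}

Fix $0<\kappa<1$. A \emph{rule at level $\kappa$} takes $X$ and returns a possibly random matrix $\tX$ with $n$ rows, with centered and linearly independent columns, and with $\kappa(\tX)\le\kappa$. It does not use the outcomes, and its randomness is independent of the assignment. We write $\tH$ for the hat matrix of $\tX$.

Some restriction on the outcomes is needed, since no rule at a small level can explain an outcome concentrated on a few units. Given $r_1\ge\cdots\ge r_n\ge0$, let $\Y(r)$ be the set of centered vectors whose $i$-th largest absolute entry is at most $r_i$, for every $i$. We call $r$ the envelope. The choice $r=\one$ describes bounded outcomes. The \emph{price} of the leverage bound is
\[
\Pi(r;p,\kappa)=\sup_{X}\ \inf_{\text{rules}}\ \sup_{y\in\Y(r)}\big\{\E\,\sigma^2(\tX)-\sigma^2(X)\big\},
\]
where the expectation is over the rule. The order of the operations allows the rule to be tailored to $X$ and $r$. The price will be described by the function
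\begin{equation}\label{eq:psi}
\psi_r(K)=\max_{0\le k\le n}\bigg\{\frac1n\sum_{i=1}^kr_i^2-K\Big(\frac1n\sum_{i=1}^kr_i\Big)^2\bigg\}.
\end{equation}

\subsection{Weighting and rounding}\label{sec:rule}

Our rule has two steps. The first shrinks the rows of influential units. Let $Z=(\one,X)$ have rows $z_i\tran$. For positive weights $\omega$, put $\Omega=\diag(\omega)$ and $\ell_i(\omega)=z_i\tran(Z\tran\Omega Z)^{-1}z_i$. The \emph{weights at level} $\lambda>2/n$ solve
\begin{equation}\label{eq:weights}
\omega_i=\min\bigg[1,\Big\{\frac{\lambda-1/n}{\ell_i(\omega)}\Big\}^{1/2}\bigg]\qquad(i=1,\ldots,n).
\end{equation}
The solution is unique, and iteration of \eqref{eq:weights} converges to it geometrically. All weights equal one if $\kappa(X)\le\lambda-2/n$. Define
\begin{equation}\label{eq:A}
A=J\Omega Z(Z\tran\Omega Z)^{-1/2}\in\R^{n\times(p+1)}.
\end{equation}

The rows of $A$ have squared norm at most $\lambda$, and $A\tran A\preceq I$. We cannot simply regress on $A$, because least squares would rescale its short directions and could restore the large leverage scores. The second step therefore adds mean-zero noise to $A$ until its columns are orthonormal, while keeping the bound on the rows. This takes at most $n$ random rank-one updates, described in the proof of Lemma \ref{lem:round}. The result is $\tX$. To obtain $q>p+1$ columns, we first pad $A$ with zero columns.

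\section{Main Results}

\subsection{A lower bound for all rules}

\begin{theorem}\label{thm:lower}
For every $1\le p<n$, every $0<\kappa<1$ and every envelope $r$,
\[
\Pi(r;p,\kappa)\ge\psi_r(n\kappa/p)-\frac{(1+\kappa p)r_1^2}{n}.
\]
\end{theorem}

The proof places the $p$ covariates on disjoint groups of units. For bounded outcomes, a rule at level $\kappa$ explains on average at most a fraction $\kappa m$ of the variation in a group of size $m$. Small groups are hard to retain but carry little variation, and the worst size is $m=1/(2\kappa)$.

\subsection{A matching upper bound}

The next theorem shows that no covariate matrix is appreciably harder than these disjoint groups.

\begin{theorem}\label{thm:upper}
Let $X$ be arbitrary and $0<\kappa<1$.
\begin{enumerate}
\item[(i)] If $p+1\le q\le n\kappa/(1+\kappa)$, then the construction of Section \ref{sec:rule}, with $\lambda=\kappa$ and $q$ columns, is a rule at level $\kappa$. For every envelope $r$ and every $y\in\Y(r)$,
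\begin{equation}\label{eq:upper}
\E\,\sigma^2(\tX)-\sigma^2(X)\le\frac1n\sum_{i=1}^n(1-\omega_i)y_i^2\le\psi_r\Big(\frac{n\lambda-2}{p}\Big).
\end{equation}
\item[(ii)] Suppose instead that $\lambda=\kappa/(1+\kappa)-(2/n)^{1/2}$ exceeds $2/n$. Then, whatever $p$, there is a rule at level $\kappa$ that satisfies \eqref{eq:upper} for every $r$ and $y\in\Y(r)$, with the weights at level $\lambda$.
\end{enumerate}
\end{theorem}

The middle term of \eqref{eq:upper} applies to the design at hand: only downweighted units contribute to the loss. For bounded outcomes, the two bounds nearly coincide in finite samples.

\begin{corollary}\label{cor:bounded}
If $p+1\le n\kappa/(1+\kappa)$ and $1/(2\kappa)$ is an even integer, then
\[
\frac{p}{4n\kappa}\le\Pi(\one;p,\kappa)\le\frac{p}{4(n\kappa-2)}.
\]
The upper bound does not need the integrality condition.
\end{corollary}

For general envelopes they coincide in the limit.

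\begin{corollary}\label{cor:limit}
Let $p\to\infty$, $p=o(n)$ and $n\kappa/p\to K\in(0,\infty)$. If $K\le1$, assume also that $p/n^{1/2}\to\infty$. Suppose that the empirical distribution of $r$ converges weakly to the law of $R$, and that $n^{-1}\sum_ir_i^2\to\E (R^2)<\infty$. Then
\[
\Pi(r;p,\kappa)\to\psi(K):=\min_{t\ge0}\Big[\frac{t^2}{K}+\E\{R(R-2t)_+\}\Big].
\]
The rules of Theorem \ref{thm:upper} attain this limit for all such envelopes simultaneously.
\end{corollary}

We give three special cases. For $R=1$,
\[
\psi(K)=1-K\quad(K\le1/2),\qquad\psi(K)=\frac1{4K}\quad(K\ge1/2).
\]
For $R=|N(0,1)|$, we have $\psi(K)=\min_{a\ge0}\{a^2/(4K)+\P(R>a)\}$, which is about $0.57$, $0.15$ and $0.025$ at $K=1$, $10$ and $100$. Finally, suppose only that $\E (R^\delta)\le1$ for some $\delta>2$, and put $s=1-2/\delta$. For $K\ge1$, the largest possible value of $\psi(K)$ is $s^s(1+s)^{-1-s}K^{-s}$; see Section \ref{sec:mainproofs}.

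Thus the favorable case $\kappa=O(p/n)$ of \citet{leiding} cannot be reached for free in general. Any larger order of leverage can be reached at vanishing cost if the squared outcomes are uniformly integrable.

\subsection{Asymptotic normality and variance estimation}

We now use the last observation for inference. The following conditions concern a sequence of finite populations.

\begin{assumption}\label{a:size}
The ratios $n/n_1$ and $n/n_0$ are bounded.
\end{assumption}

\begin{assumption}\label{a:ui}
For $t=0,1$, the centered outcomes $u(t)=JY(t)$ satisfy
\[
\lim_{c\to\infty}\ \limsup_{n\to\infty}\ n^{-1}\sum_{i=1}^nu_i(t)^2\,1\{|u_i(t)|>c\}=0.
\]
\end{assumption}

\begin{assumption}\label{a:nondeg}
There is a constant $\eta>0$ with the following property. For every $a\in[0,1]$, after deletion of any set of at most $\eta n$ units, the least squares fit of $aY(1)+(1-a)Y(0)$ on $(\one,X)$ has residual sum of squares at least $\eta n$.
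\end{assumption}

Assumption \ref{a:nondeg} excludes outcomes that are almost exactly linear in the covariates outside a few units. Shrinking those units could reduce the variance to zero.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions \ref{a:size}--\ref{a:nondeg} hold and $p=o\{n^{2/3}/(\log n)^{1/3}\}$. Choose $\kappa$ with $n\kappa/p\to\infty$ and $n\kappa^3\log n\to0$. Draw $\tX$ as in Theorem \ref{thm:upper}(i), with
\[
q=\Big\lfloor(1-\kappa\log n)\frac{n\kappa}{1+\kappa}\Big\rfloor,
\]
and compute $\htau$ from $\tX$. Then, over the rule and the assignment,
\[
n^{1/2}(\htau-\tau)/\sigma(\tX)\rightsquigarrow N(0,1),\qquad\sigma^2(\tX)\le\sigma^2(X)+o_\P(1).
\]
The Wald intervals based on the variance estimators HC0--HC3 of \citet{leiding}, computed from $\tX$, have at least their nominal coverage asymptotically.
\end{theorem}

The padding makes the average leverage $q/n$ almost equal to the maximum $\kappa$. This removes the leading bias of $\htau$.

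No preprocessing can extend this range of $p$ through the condition $\kappa(\tX)^2q\log q\to0$ of \citet{leiding} without losing precision. Since $\kappa(\tX)\ge q/n$, that condition forces $q=o\{n^{2/3}/(\log n)^{1/3}\}$. On the other hand, Section \ref{sec:mainproofs} gives, for each $p\le n/2$, a design on which every rule with at most $q$ columns has $\E R^2(\tX)\le q/p$ for some bounded outcome with $R^2(X)=1$.

\subsection{Comparison with existing results}

The closest earlier result is Lemma 1 of \citet{cohen}, from randomized linear algebra. For any matrix with $p$ columns, it gives row multipliers $w_i\in[0,1]$, at most $p/\kappa$ of them different from one, that bring all leverage scores down to $\kappa$. That paper does not study explained variance, but a bound follows quickly. If $e$ is the original residual, the original coefficients leave the residual $(1-w_i)y_i+w_ie_i$ after rescaling. By convexity, the residual sum of squares grows by at most $\sum_i(1-w_i)y_i^2$. If the intercept is ignored, this gives the price $p/(n\kappa)$ for bounded outcomes. The order in Corollary \ref{cor:bounded} is thus implicit in their lemma. Our bound is smaller by a factor of four, allows for the intercept, and is optimal for every envelope. \citet{dunagan} study the related problem of deleting outliers, which here would change the estimand.

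Both steps of our rule have antecedents. The reciprocals of the weights \eqref{eq:weights} are a truncated form of the $\ell_1$ weights of \citet{lewis}, and the contraction argument is that of \citet{cohenpeng}. Similar equations define bounded-influence regression estimators \citep{krasker}. The rounding adapts the random walk of the cube method \citep{deville} to a set of matrices, and Theorem \ref{thm:upper}(ii) uses the rank reduction argument of \citet{pataki}. The new point is that these weights, followed by rounding, solve the minimax problem.

Later work on regression adjustment changes the estimator. \citet{chiang}, \citet{su} and \citet{song} enlarge the range of $p$ through cross-fitting, decorrelation and higher-order corrections, with bounds that still depend on the leverage scores. \citet{lu} invert the full-sample covariance matrix and correct the resulting bias. They attain $\sigma^2(X)$ for $p=o(n)$ with no leverage condition, which is a wider range than in Theorem \ref{thm:clt}. Our lower bound therefore limits preprocessing, not estimation in general. Theorem \ref{thm:clt} is of interest because it keeps ordinary least squares and its usual standard errors.

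\section{Examples}

\subsection{Quantile trimming with heavy-tailed covariates}

We first return to the simulation design of \citet{leiding}, now with an outcome that depends on the covariates. Trimming means replacing each value beyond a quantile by that quantile. All matrices are centered before use.

\begin{proposition}\label{prop:t2}
Let the $x_{ij}$ be independent $t(2)$ variables, let $p=\lceil n^\gamma\rceil$ with $0<\gamma<1$, and set $Y_i(1)=Y_i(0)=\mathrm{sign}(\sum_jx_{ij})$. Form $\tX$ by trimming each column at its empirical 2.5\% and 97.5\% quantiles. Then, over the draw of the covariates, $\P\{R^2(X)\ge c_\gamma\}\to1$ for a constant $c_\gamma>0$, whereas $R^2(\tX)\to0$ in probability.
\end{proposition}

On the same populations, the rule of Theorem \ref{thm:upper} at level $\kappa=p\log n/n$ lowers the expected $R^2$ by only $O_\P(1/\log n)$.

\subsection{Additive rules}

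One might hope to repair trimming by a better choice of thresholds. Call a rule \emph{additive} if each output column has entries $\sum_jf_j(x_{ij})$, where the functions $f_j$ may depend on the whole of $X$ and on auxiliary randomness. This class contains trimming at any thresholds, mid-ranks, binning, spline expansions, variable selection, principal components and random projections.

\begin{theorem}\label{thm:additive}
Let $\kappa\to0$ with $n\kappa\ge1$. For all large $n$, there are a matrix $X$ with $p\le2\log_2n$ two-valued columns and a vector $y\in\Y(\one)$ with $\|y\|^2/n\to1/3$ such that
\[
R^2(X)=1-O(\kappa^{1/2}),\qquad R^2(\tX)\le4\kappa^{1/2}
\]
for every output $\tX$ of every additive rule at level $\kappa$.
\end{theorem}

If $n\kappa/\log n\to\infty$, the rule of Theorem \ref{thm:upper} keeps $\E R^2(\tX)\to1$ on this design. A rule with vanishing worst-case price must therefore be nonlinear and must treat the covariates jointly.

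\subsection{Deterministic rules}

The randomization in Theorem \ref{thm:upper} cannot be removed either.

\begin{proposition}\label{prop:det}
Let $p=1$, and let $m\ge2$ be an even integer with $2m(\kappa+1/n)\le1$. There is an $X$ such that, for every nonrandom $\tX$ with $\kappa(\tX)\le\kappa$, some $y\in\Y(\one)$ has $\sigma^2(\tX)-\sigma^2(X)=m/n$.
\end{proposition}

When $\kappa\to0$ and $n\kappa\to\infty$, the largest such $m$ gives $m/n\sim1/(2n\kappa)$. This is twice the upper bound in Corollary \ref{cor:bounded}. We have not determined the exact price among deterministic rules.

\appendix
\counterwithin{lemma}{section}
\counterwithin{equation}{section}

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section \ref{sec:lemmas} states the lemmas, Section \ref{sec:mainproofs} proves the main results, Section \ref{sec:lemmaproofs} proves the lemmas, and Section \ref{sec:exampleproofs} treats the examples. We often use two facts about an orthogonal projection $P$ with diagonal entries at most $\kappa$: $|P_{ij}|\le\kappa$, and $\|f\|_\infty\le\kappa^{1/2}\|f\|$ for every $f$ in its range.

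\section{Technical Lemmas}\label{sec:lemmas}

The first lemma describes the weights. Write $\RSS_\omega(y)=\min_b\sum_i\omega_i(y_i-z_i\tran b)^2$.

\begin{lemma}\label{lem:weights}
For $\lambda>2/n$, equation \eqref{eq:weights} has a unique positive solution. Let $S=\{i:\omega_i<1\}$, and define $A$ by \eqref{eq:A}. Then:
\begin{enumerate}
\item[(a)] $\one\tran A=0$, $A\tran A\preceq I$, and each row of $A$ has squared norm at most $\lambda$;
\item[(b)] $|S|\le\sum_{i\in S}\omega_i^{-1}\le p/(\lambda-2/n)$;
\item[(c)] $\|y\|^2-\|A\tran y\|^2=\RSS_\omega(y)+\sum_i(1-\omega_i)y_i^2$ for every centered $y$.
\end{enumerate}
\end{lemma}

The second lemma is the rounding step.

\begin{lemma}\label{lem:round}
Let $\mathcal C$ be the set of matrices $B\in\R^{n\times q}$ with $\one\tran B=0$, $B\tran B\preceq I$, and all squared row norms at most $\kappa$. Suppose that $d=n-q-q/\kappa\ge0$. For each $A\in\mathcal C$, there is a random $\tX\in\mathcal C$, taking finitely many values, with $\tX\tran\tX=I$ and $\E\tX=A$. If $d>0$, it also satisfies
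\[
\E(\tX-A)(\tX-A)\tran\preceq(q/d)I.
\]
\end{lemma}

The third lemma reduces the number of columns when $p$ is too large for direct rounding.

\begin{lemma}\label{lem:rank}
Let $M_0\in\R^{n\times n}$ satisfy $0\preceq M_0\preceq I$ and $M_0\one=0$. There is a random matrix $M$ with the same two properties and the same diagonal, such that $\E M=M_0$ and $\mathrm{rank}(M)\le\tr(M_0)+(2n)^{1/2}$.
\end{lemma}

The last lemma restates Theorems 3 and 5 of \citet{leiding}. For a design with $q$ columns, hat matrix $H$ and residuals $e(t)$, define
\[
\mathcal E_2=\max_t\frac{\|e(t)\|^2}{n},\qquad\mathcal E_\infty=\max_t\|e(t)\|_\infty,\qquad\Delta=\max_t\Big|\frac1n\sum_{i=1}^nH_{ii}e_i(t)\Big|.
\]

\begin{lemma}\label{lem:LD}
Consider a nonrandom sequence of populations satisfying Assumption \ref{a:size}. Suppose that $\kappa(X)\log q\to0$, $\kappa(X)^2q\log q\to0$, $\mathcal E_\infty^2=o(n\mathcal E_2)$ and $n\Delta^2=o(\mathcal E_2)$, and that the correlation between $e(1)$ and $e(0)$ is bounded away from $-1$. Then $n^{1/2}(\htau-\tau)/\sigma(X)\rightsquigarrow N(0,1)$, and $\hat\sigma^2_{\mathrm{HC}j}/\sigma^2(X)\ge1-o_\P(1)$ for $j=0,1,2,3$.
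\end{lemma}

\section{Proofs of the main results}\label{sec:mainproofs}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $k\le n$ and put $T=\sum_{i\le k}r_i$. For $1\le l\le\lfloor k/2\rfloor$, call units $2l-1$ and $2l$ the $l$-th pair. For $j=1,\ldots,p$, let $v_j$ have entries $(r_{2l},-r_{2l})$ on each pair with $l\equiv j\pmod p$, and zeros elsewhere. These vectors are centered and have disjoint supports. Take any centered $X$ of rank $p$ whose column space contains them.

Let $y=\sum_j\epsilon_jv_j$ with independent uniform signs $\epsilon_j$. Every such $y$ belongs to $\Y(r)$ and has $\sigma^2(X)=0$. The output of a rule is independent of the signs. Averaging over them, we obtain
\begin{equation}\label{eq:avg}
n\,\E_\epsilon\sigma^2(\tX)=\sum_j\big(\|v_j\|^2-v_j\tran\tH v_j\big)\ge\sum_j\|v_j\|^2-\kappa\sum_j\|v_j\|_1^2.
\end{equation}
Since $r$ is nonincreasing,
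\[
\sum_j\|v_j\|^2=2\sum_{l\le k/2}r_{2l}^2\ge\sum_{i\le k}r_i^2-r_1^2.
\]
The cyclic allocation of pairs gives $\|v_1\|_1\ge\cdots\ge\|v_p\|_1\ge\|v_1\|_1-2r_1$. These $p$ numbers have sum at most $T$ and variance at most $r_1^2$, so
\[
\sum_j\|v_j\|_1^2\le T^2/p+pr_1^2.
\]
Substitute both bounds into \eqref{eq:avg} and average over the rule. The supremum over $y$ is at least the average over the signs. Choosing the $k$ that attains the maximum in \eqref{eq:psi} completes the proof.
\end{proof}

The same construction proves the claim after Theorem \ref{thm:clt}. Take $r=\one$ and $k=pm$ with $m=2\lfloor n/(2p)\rfloor$. The vectors $m^{-1/2}v_j$ are orthonormal, so $\sum_jv_j\tran\tH v_j\le m\,\tr(\tH)\le mq$, while $\|y\|^2=mp$.

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In each case we first construct a rule with
\begin{equation}\label{eq:dom}
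\E\tH\succeq AA\tran.
\end{equation}

In case (i), the condition on $q$ gives $\kappa>2/n$ and $d\ge0$. By Lemma \ref{lem:weights}(a), the padded matrix $A$ lies in $\mathcal C$. Let $\tX$ be given by Lemma \ref{lem:round}. Its columns are orthonormal, so $\tH=\tX\tX\tran$ has diagonal entries at most $\kappa$. Moreover, $\E\tH=AA\tran+\E(\tX-A)(\tX-A)\tran$, which gives \eqref{eq:dom}.

In case (ii), apply Lemma \ref{lem:rank} to $M_0=AA\tran$. The resulting $M$ has rank at most $n\lambda+(2n)^{1/2}=n\kappa/(1+\kappa)$. Write $M=BB\tran$, where $B$ has $q=\lfloor n\kappa/(1+\kappa)\rfloor$ columns. Then $B\in\mathcal C$ and $d\ge0$. Rounding $B$ by Lemma \ref{lem:round} gives $\E\tH\succeq\E M=AA\tran$.

By \eqref{eq:dom} and Lemma \ref{lem:weights}(c),
\[
n\,\E\sigma^2(\tX)\le\RSS_\omega(y)+\sum_i(1-\omega_i)y_i^2.
\]
Since $\omega_i\le1$, we have $\RSS_\omega(y)\le n\sigma^2(X)$. This is the first inequality in \eqref{eq:upper}.

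For the second, we may assume that $k=|S|\ge1$. Relabel the units of $S$ as $1,\ldots,k$ in decreasing order of $|y_i|$, so that $|y_i|\le r_i$. The Cauchy--Schwarz inequality and Lemma \ref{lem:weights}(b) give
\[
\sum_{i\le k}(1-\omega_i)y_i^2\le\sum_{i\le k}r_i^2-\sum_{i\le k}\omega_ir_i^2\le\sum_{i\le k}r_i^2-\frac{(\sum_{i\le k}r_i)^2}{\sum_{i\le k}\omega_i^{-1}}\le n\,\psi_r\Big(\frac{n\lambda-2}{p}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
The upper bound follows from $\psi_{\one}(K)\le\max_u(u-Ku^2)=1/(4K)$. For the lower bound, put $m=1/(2\kappa)$ and take $k=pm\le n$ in \eqref{eq:avg}. Then $\|v_j\|^2=\|v_j\|_1=m$ for each $j$, and the right-hand side equals $p(m-\kappa m^2)=p/(4\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Let $Q_n(u)=r_{\lceil nu\rceil}$, and let $Q$ be the nonincreasing quantile function of $R$. The hypotheses give $Q_n\to Q$ in $L^2(0,1)$. Hence $\int_0^uQ_n$ and $\int_0^uQ_n^2$ converge uniformly in $u$ to continuous limits. For every sequence $K_n\to K$, it follows that
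\begin{equation}\label{eq:primal}
\psi_r(K_n)\to\Psi(Q):=\max_{0\le u\le1}\Big\{\int_0^uQ^2-K\Big(\int_0^uQ\Big)^2\Big\}.
\end{equation}

Note that $\kappa\to0$. For large $n$, Theorem \ref{thm:upper}(i) applies if $K>1$, and Theorem \ref{thm:upper}(ii) applies if $K\le1$. In both cases $(n\lambda-2)/p\to K$, so $\limsup\Pi\le\Psi(Q)$. For the reverse inequality, apply Theorem \ref{thm:lower} to the smaller envelope $\min(r,c)$. Its error term tends to zero, so $\liminf\Pi\ge\Psi\{\min(Q,c)\}$. This tends to $\Psi(Q)$ as $c\to\infty$.

It remains to show that $\Psi(Q)=\psi(K)$. Since $-KT^2\le t^2/K-2tT$ for all $T$, we have, for all $u$ and all $t\ge0$,
\[
\int_0^uQ^2-K\Big(\int_0^uQ\Big)^2\le\frac{t^2}{K}+\int_0^uQ(Q-2t)\le\frac{t^2}{K}+\E\{R(R-2t)_+\}.
\]
Let $u_*=\sup\{u\in(0,1):Q(u)\ge2K\int_0^uQ\}$ and $t_*=K\int_0^{u_*}Q$. Then $Q\ge2t_*$ to the left of $u_*$ and $Q\le2t_*$ to its right. Both inequalities are therefore equalities at $(u_*,t_*)$.
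\end{proof}

If $\E(R^\delta)\le1$, H\"older's inequality gives $\int_0^uQ^2\le T^{(\delta-2)/(\delta-1)}$, where $T=\int_0^uQ$. Maximizing over $T$ in \eqref{eq:primal} yields $\psi(K)\le s^s(1+s)^{-1-s}K^{-s}$. Equality holds when $R$ equals $u^{-1/\delta}$ with probability $u=s/\{(1+s)K\}$ and is zero otherwise.

\subsection{Proof of asymptotic normality}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
For large $n$, we have $q\ge p+1$ and $d\ge n\kappa\log n$, so $q/d\le1/\log n$. Lemma \ref{lem:weights}(b) gives $|S|=o(n)$. Assumption \ref{a:ui} then implies, for some constant $C$,
\[
\|u(t)\|^2\le Cn,\qquad\|u(t)\|_\infty=o(n^{1/2}),\qquad\sum_{i\in S}u_i(t)^2=o(n).
\]

\emph{Step 1: residual variances.} Lemma \ref{lem:round} gives $\E\|(\tX-A)\tran u(t)\|^2\le Cn/\log n$. Both $\tX$ and $A$ have operator norm at most one. By Lemma \ref{lem:weights}(c), uniformly over linear combinations $v$ of $u(1)$ and $u(0)$ with bounded coefficients,
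\begin{equation}\label{eq:conc}
\|(I-\tH)v\|^2=\|v\|^2-\|A\tran v\|^2+o_\P(n)=\RSS_\omega(v)+o_\P(n).
\end{equation}
Taking $v=y$ proves $\sigma^2(\tX)\le\sigma^2(X)+o_\P(1)$.

Let $\tilde e(t)=(I-\tH)u(t)$. The weights equal one outside $S$. Hence \eqref{eq:conc} and Assumption \ref{a:nondeg} show that the event
\[
G_n=\Big\{\min_{0\le a\le1}\|a\tilde e(1)+(1-a)\tilde e(0)\|^2\ge\eta n/2\Big\}
\]
has probability tending to one.

\emph{Step 2: the conditions of Lemma \ref{lem:LD} on $G_n$.} Since $q\le n\kappa$, both $\kappa\log q$ and $\kappa^2q\log q$ tend to zero. Also $\mathcal E_2\ge\eta/2$, and
\[
\|\tilde e(t)\|_\infty\le\|u(t)\|_\infty+\kappa^{1/2}\|u(t)\|=o(n^{1/2}).
\]
Let $\rho$ be the correlation between the two residual vectors. For $a=\|\tilde e(0)\|/(\|\tilde e(0)\|+\|\tilde e(1)\|)$, the squared norm in the definition of $G_n$ is at most $2(1+\rho)Cn$. Therefore $1+\rho\ge\eta/(4C)$.

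Finally, the residuals are centered and $\tr(\tH)=q$. The Cauchy--Schwarz inequality gives
\[
\frac{n\Delta^2}{\mathcal E_2}\le\sum_i\Big(\tH_{ii}-\frac qn\Big)^2\le q\Big(\kappa-\frac qn\Big)\le n\kappa^3(1+\log n)+\kappa\to0,
\]
where we used $\kappa-q/n\le\kappa^2(1+\log n)+1/n$.

\emph{Step 3: removing the conditioning.} Lemma \ref{lem:LD} applies to every sequence of realizations of $\tX$ in $G_n$. Its conclusions therefore hold uniformly over these realizations. The assignment is independent of $\tX$ and $\P(G_n)\to1$, so they also hold unconditionally. Together they give the coverage statement.
\end{proof}

\section{Proofs of the lemmas}\label{sec:lemmaproofs}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Equip the positive vectors with the complete metric $\max_i|\log\omega_i-\log\omega_i'|$. If $\omega$ and $\omega'$ are at distance $a$, then $e^{-a}Z\tran\Omega'Z\preceq Z\tran\Omega Z\preceq e^aZ\tran\Omega'Z$. Hence $|\log\ell_i(\omega)-\log\ell_i(\omega')|\le a$. The right-hand side of \eqref{eq:weights} is thus a contraction with ratio $1/2$, and has a unique fixed point.

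(a) Put $G=\Omega Z(Z\tran\Omega Z)^{-1}Z\tran\Omega$, so that $AA\tran=JGJ$. The matrix $\Omega^{-1/2}G\Omega^{-1/2}$ is an orthogonal projection, so $G\preceq\Omega\preceq I$ and $A\tran A\preceq I$. By \eqref{eq:weights}, $G_{ii}=\omega_i^2\ell_i\le\lambda-1/n$, with equality on $S$. Since $\one$ is a column of $Z$, we have $G\one=\omega$. Therefore
\[
(JGJ)_{ii}=G_{ii}-\frac{2\omega_i}{n}+\frac1{n^2}\sum_j\omega_j\le\lambda.
\]

(b) Let $b=(1,0,\ldots,0)\tran$. The Cauchy--Schwarz inequality gives $1=(z_i\tran b)^2\le\ell_i\,b\tran Z\tran\Omega Zb\le n\ell_i$. Consequently,
\[
p+1=\sum_i\omega_i\ell_i\ge\Big(\lambda-\frac1n\Big)\sum_{i\in S}\omega_i^{-1}+\frac{n-|S|}{n}.
\]
Now use $|S|\le\sum_{i\in S}\omega_i^{-1}$ and rearrange.

(c) For centered $y$, we have $\|A\tran y\|^2=y\tran Gy$. The weighted least squares formula is $\RSS_\omega(y)=y\tran\Omega y-y\tran Gy$. These two identities give the claim.
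\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
We run a martingale in the compact convex set $\mathcal C$, starting at $A$ and stopping when the columns are orthonormal.

\emph{Available directions.} Suppose that the current matrix $B$ has $B\tran B\ne I$. Let $F$ be the set of rows with squared norm exactly $\kappa$, and let $V=\ker(I-B\tran B)$. Then $|F|\kappa\le\tr(B\tran B)<q$ and $\dim V\le q-1$. The subspace
\[
U=\{u\in\R^n:\ u_i=0\text{ for }i\in F,\ \ u\perp\one,\ \ u\perp BV\}
\]
thus has dimension $k\ge n-|F|-q>d\ge0$. Fix a unit vector $z\perp V$ and an orthonormal basis $u_1,\ldots,u_k$ of $U$.

Consider $B(t)=B+tu_lz\tran$. Its columns are centered, and its rows in $F$ do not depend on $t$. For $v\in V$, we have $B(t)v=Bv$ and
\[
B(t)\tran B(t)v=v+tz\,u_l\tran Bv=v.
\]
So $V$ and $V^\perp$ are invariant under $B(t)\tran B(t)$. At $t=0$, the eigenvalues on $V^\perp$ are less than one, and the rows outside $F$ have squared norm less than $\kappa$. Hence $\{t:B(t)\in\mathcal C\}=[-a_l,b_l]$ with $a_l,b_l\in(0,\infty)$. At either endpoint, $F$ gains a row or $V$ gains a dimension, since otherwise the interval could be extended.

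\emph{One step.} Choose $l$ with probability $c/(a_lb_l)$, where $c$ is the normalizing constant. Move to $B(b_l)$ with probability $a_l/(a_l+b_l)$, and to $B(-a_l)$ otherwise. Given $l$, the step length has mean zero and variance $a_lb_l$. Conditionally on the past, the increment $D$ therefore satisfies
\[
\E D=0,\qquad\E DD\tran=c\sum_lu_lu_l\tran\preceq cI,\qquad\E\|D\|_F^2=ck,
\]
where $\|\cdot\|_F$ is the Frobenius norm.

\emph{Termination.} The integer $|F|+\dim V$ increases at every step, and it is less than $n$ before stopping. The walk thus stops within $n$ steps, at a matrix $\tX$ with $\E\tX=A$. If $d>0$, each increment satisfies $\E DD\tran\preceq d^{-1}\E\|D\|_F^2\,I$. Summing over the orthogonal increments gives
\[
\E(\tX-A)(\tX-A)\tran\preceq\frac{\E\|\tX-A\|_F^2}{d}I=\frac{q-\|A\|_F^2}{d}I\preceq\frac qdI.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
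Start at $M=M_0$. Let $V$ be the span of the eigenvectors of $M$ with eigenvalues in $(0,1)$, and let $f=\dim V$. Note that $V\perp\one$. If $f(f+1)/2>n$, there is a nonzero symmetric matrix $D$ with range in $V$ and zero diagonal. The set $\{t:0\preceq M+tD\preceq I\}$ is a compact interval with zero in its interior. At each endpoint, $f$ is strictly smaller. Move to a random endpoint, with probabilities chosen to make the mean step zero, and repeat. The process stops with $f\le(2n)^{1/2}$. At most $\tr(M)=\tr(M_0)$ eigenvalues equal one, which gives the rank bound.
\end{proof}

\section{Proofs for the examples}\label{sec:exampleproofs}

\begin{proof}[Proof of Proposition \ref{prop:t2}]
A $t(2)$ variable $x$ has density $(2+x^2)^{-3/2}$. Therefore
\[
\P(|x|>B)\le B^{-2},\qquad\E x^21\{|x|\le B\}\sim2\log B,\qquad\E x^41\{|x|\le B\}\le B^2.
\]
Let $s_i=\sum_jx_{ij}$, $Y_i=\mathrm{sign}(s_i)$ and $a=(p\log p)^{1/2}$. The combined outcome is proportional to $JY$, and the mean $\bar Y$ is $o_\P(1)$. Let $W$ be the uncentered matrix trimmed at the population quantiles $\pm c$, and put $v=\E W_{11}^2$.

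We first show that
\begin{equation}\label{eq:joint}
\Big(s_1/a,\ (pv)^{-1/2}\sum_jW_{1j}\Big)\rightsquigarrow N(0,I_2).
\end{equation}
Set to zero the $x_{1j}$ exceeding $p^{1/2}(\log p)^{1/4}$ in absolute value. This changes $s_1$ with probability tending to zero. The normalized summands are then centered and uniformly $o(1)$, and both variances tend to one. The covariance is $O(p^{1/2}/a)=o(1)$, because $\E|xW_{11}|\le c\,\E|x|<\infty$. The Lindeberg--Feller theorem gives \eqref{eq:joint}.

\emph{Before trimming.} By \eqref{eq:joint} and independence of the rows, $\sum_i|s_i|\ge0.3\,na$ with probability tending to one. Next, set to zero all entries exceeding $(np\log n)^{1/2}$ in absolute value. This changes the matrix with probability at most $1/\log n$. After this change, $\sum_is_i^2$ has mean $O(np\log n)$ and variance $O(n^2p^2\log n+np^2\log^2n)$. By Chebyshev's inequality, $\sum_is_i^2\le Cnp\log n$ with probability tending to one. The vector $Js$ lies in the column space of $X$, so with probability tending to one,
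\[
R^2(X)\ge\frac{(s\tran JY)^2}{n\|s\|^2}\ge\frac{(1-|\bar Y|)^2(\sum_i|s_i|)^2}{n\|s\|^2}\ge\frac{0.08\,\gamma}{C}.
\]

\emph{After trimming.} The second coordinate in \eqref{eq:joint} has variance one and is therefore uniformly integrable. By \eqref{eq:joint} and symmetry among the columns,
\[
\sum_j(\E Y_1W_{1j})^2=\Big\{\E\Big(Y_1\,p^{-1/2}\sum_jW_{1j}\Big)\Big\}^2\to0.
\]
It follows that $\E\|W\tran Y\|^2=o(n^2)+O(np)$. Also $\E\|W\tran\one\|^2=O(np)$. Hence $\|W\tran JY\|=o_\P(n)$.

The rows of $v^{-1/2}W$ are independent, isotropic and uniformly sub-Gaussian. By Theorem 5.39 of \citet{vershynin}, its least singular value is at least $n^{1/2}-C_1p^{1/2}-t$ with probability at least $1-2e^{-C_2t^2}$. Thus the least singular value of $JW$ is at least $(vn)^{1/2}\{1-o_\P(1)\}$.

By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, all the empirical quantiles are within $O_\P\{(\log n/n)^{1/2}\}$ of $\pm c$. So $\|\tX-JW\|_F=O_\P\{(p\log n)^{1/2}\}=o_\P(n^{1/2})$. Both preceding conclusions therefore hold with $\tX$ in place of $JW$. They give $Y\tran\tH Y=o_\P(n)$, while $\|JY\|^2/n\to1$ in probability.
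\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
The design uses a doubling recursion so that one binary entry creates a large outlier, in the spirit of the ill-conditioned sign matrices of \citet{alon}. Choose $L$ with $4^L\le n\kappa^{1/2}<4^{L+1}$. Then $L\to\infty$.

\emph{The population.} A type is a tuple $(c_0,\ldots,c_L,k)\in\{-1,1\}^{L+1}\times\{1,2,3\}$. There are $m=3\cdot2^{L+1}=O(n^{1/2})$ types. A type has the $p=3L+1$ covariates
\[
x_*=c_L,\qquad x_{l,j}=\begin{cases}-c_l,&j=k,\\c_{l+1},&j\ne k,\end{cases}\qquad(0\le l<L,\ 1\le j\le3),
\]
and the outcome $y=\sum_{l=0}^L2^{-l-1}c_l\in(-1,1)$. The covariates and the constant are linearly independent, as one sees by examining the coefficients of $c_0,c_1,\ldots$ in turn for each $k$. Averages over the types satisfy
\begin{equation}\label{eq:types}
\begin{gathered}
\mathrm{ave}(y)=0,\qquad\mathrm{ave}(y^2)\to1/3,\qquad\mathrm{ave}(yx_*)=2^{-L-1},\\
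\mathrm{ave}(yx_{l,j})=\tfrac23\,2^{-l-2}-\tfrac13\,2^{-l-1}=0.
\end{gathered}
\end{equation}
Divide $N=m\lfloor(n-2)/m\rfloor$ units equally among the types. Between $2$ and $m+1$ units remain. Give them the outcome zero and the covariates of one fixed type, except that the sign of $x_*$ is reversed for one of them, unit $i$. Let $i'$ be another remaining unit. Center the covariates to obtain $X$.

\emph{Before preprocessing.} On the types, $c_l=2c_{l+1}-\sum_jx_{l,j}$. Hence $y$ is a linear function of the covariates there, and the coefficient of $x_*$ is $\sum_l2^{-l-1}2^{L-l}<2^L$. This function has squared error at most $m+(1+2^{L+1})^2=O(n\kappa^{1/2})$ on the remaining units. Thus $R^2(X)=1-O(\kappa^{1/2})$.

\emph{After preprocessing.} Every function of a two-valued variable is affine. For an additive rule, $f=\tH y$ is therefore an affine function of the covariates. Let $\beta$ be its coefficient on $x_*$. Units $i$ and $i'$ differ only in $x_*$, so $2|\beta|=|f_i-f_{i'}|\le2\kappa^{1/2}\|f\|$. By \eqref{eq:types},
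\[
\|f\|^2=y\tran f=N2^{-L-1}\beta\le n2^{-L-1}\kappa^{1/2}\|f\|.
\]
Hence $y\tran\tH y=\|f\|^2\le n^2\kappa\,4^{-L-1}\le n\kappa^{1/2}$. The claim follows because $\|y\|^2/n\to1/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Let the single covariate be a centered vector $b$ with entries $\pm1$ on a set $B$ of $m$ units and zeros elsewhere. The projection $P=\tH+\one\one\tran/n$ has diagonal entries at most $\lambda=\kappa+1/n$. Among the vectors in $[-1,1]^n$ that agree with $b$ on $B$, let $y$ minimize $\|Py\|^2$, and put $f=Py$.

Optimality gives $y_if_i=-|f_i|$ for $i\notin B$. Also $\|f\|_\infty\le\lambda^{1/2}\|f\|$, which implies $\|f\|_1\ge\lambda^{-1/2}\|f\|$. Therefore
\[
\|f\|^2=y\tran f\le2\sum_{i\in B}|f_i|-\|f\|_1\le(2m\lambda-1)\lambda^{-1/2}\|f\|\le0.
\]
Thus $Py=0$, so $y$ is centered and $\tH y=0$. Since $y\tran Hy=(b\tran y)^2/m=m$, the result follows from \eqref{eq:sigma}.
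\end{proof}

\end{document}
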